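\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Assump}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Thresholds for Finding Global Optima\\ in Nonconvex Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large semidefinite problems are usually solved through a factorization $X=UU^T$, whose rank $r$ is often smaller than that of the convex solution $X^*$. The standard guarantees in this regime need a small approximation error $\|X^*-X_r^*\|_F\le\varepsilon\sigma_r(X^*)$ and a good initial point, and they reach only a neighborhood of $X_r^*$. In this paper, we determine when the global optimum of the nonconvex problem can be found by \emph{any} algorithm. For strongly convex objectives with condition number $\kappa>1$, there is a fully polynomial approximation scheme if $\varepsilon<1/\kappa$. If $\varepsilon>1/\kappa$, the problem is NP-hard and needs exponentially many gradient evaluations. For each fixed rank, the same transition occurs exactly at $\varepsilon=2\sqrt\kappa/(\kappa-1)$. We also find the critical initialization radius, which for $\kappa\varepsilon<1$ and large $\kappa$ is asymptotic to $(\sqrt2+\sqrt{2-\kappa\varepsilon})\sqrt{\sigma_r(X^*)/\kappa}$. Inside it, the stochastic variance reduced gradient method converges linearly to the exact global optimum. Outside it, every method that evaluates the objective only at rank-$r$ matrices needs a number of evaluations exponential in $r/\kappa$.
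\end{abstract}

\section{Introduction}

Matrix sensing, ordinal embedding and many other estimation tasks lead to the stochastic semidefinite optimization problem
\begin{equation}\label{Eq:cvx}
\min_{X\in\mathbb S^p}\ f(X)=\frac1n\sum_{i=1}^nf_i(X)\quad\text{s.t.}\quad X\succeq0,
\end{equation}
with $f$ smooth and convex. For large $p$, one follows Burer and Monteiro \cite{BM} and solves instead
\begin{equation}\label{Eq:ncvx}
\min_{U\in\mathbb R^{p\times r}}\ g(U):=f(UU^T).
\end{equation}
The rank $r$ is set by the available memory or by the application, and noise typically makes the rank $r^*$ of the solution $X^*$ of \eqref{Eq:cvx} larger than $r$. Then \eqref{Eq:ncvx} has its own global optimum $\hat X$, which in general differs from the truncation $X_r^*$ of $X^*$.

Bhojanapalli, Kyrillidis and Sanghavi \cite{BKS} analyzed factored gradient descent (FGD) for $r\le r^*$. Zeng, Ma and Yao \cite{ZMY} asked under which conditions stochastic algorithms for \eqref{Eq:ncvx} find global optima, and gave weaker conditions for the stochastic variance reduced gradient (SVRG) method. Both works bound two quantities: the rank-$r$ approximation error $\|X^*-X_r^*\|_F$, and the distance from the initial point to a factor of $X_r^*$. For $r<r^*$, both conclude that the iterates reach a neighborhood of $X_r^*$. This leaves open whether $\hat X$ itself can be found, and whether the two conditions come from the proofs, from the algorithms, or from the problem.

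Later work has mostly avoided the question by enlarging the rank. Let $\kappa$ be the condition number of $f$. Problem \eqref{Eq:ncvx} has no spurious local minima if $r\ge r^*$ and $r>(\kappa-1)^2r^*/4$ \cite{Zhang}; see \cite{ZSL} for local versions and \cite{MZ} for regularized ones. The best value at rank $r$ can be matched by a matrix of rank $O(\kappa r)$ \cite{LB}; see also \cite{AS}, and \cite{LMW} on the necessity of the factor $\kappa$ for sparse vectors. Without extra rank, the closest positive results are those of Barber and Ha \cite{BH} and of Ha, Liu and Barber \cite{HLB}. The former assume a bound on $\|\nabla f(X)\|_2/\sigma_r(X)$ throughout a neighborhood, and the latter assume $\kappa<2$ together with such a bound at $\hat X$. On the negative side, weighted rank-one approximation is NP-hard \cite{GG}. To our knowledge, the boundary between the tractable and the hard instances has not been located.

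The main contribution of this paper is to locate it, for both quantities.
\begin{itemize}
\item For every $\kappa>1$, problem \eqref{Eq:ncvx} passes from polynomial to exponential complexity exactly when $\|X^*-X_r^*\|_F/\sigma_r(X^*)$ crosses $1/\kappa$.
\item For every fixed $r$, the transition is exactly at $2\sqrt\kappa/(\kappa-1)$. This is larger by a factor of order $\sqrt\kappa$.
\item SVRG converges linearly to $\hat X$ itself. As $\kappa\to\infty$, the initialization radius that we obtain for it is optimal among all factored methods, including the constant.
\end{itemize}

Section \ref{sc:alg} describes the algorithms, and Section \ref{sc:main} states the thresholds for the approximation error. Section \ref{sc:init} treats initialization. Section \ref{sc:outline} derives the first theorem from two key lemmas, and Section \ref{sc:concl} concludes. The remaining proofs are in the Supplementary Material.

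\textbf{Notations:} $\mathbb S^p$ is the space of symmetric $p\times p$ matrices with the trace inner product. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j(Y)$ for the $j$-th largest eigenvalue of $Y$. Let $\M:=\{X\succeq0:\mathrm{rank}(X)\le r\}$. The maps $\Pi_+$ and $\Pi$ give a nearest point in the positive semidefinite cone and in $\M$, respectively. Thus $\Pi$ keeps the positive ones among the $r$ largest eigenvalues, and $X_r^*=\Pi(X^*)=U_r^*{U_r^*}^T$. We put $\dist(U,U_r^*):=\min_R\|U-U_r^*R\|$, where $R$ ranges over orthogonal matrices.

\section{Algorithms}\label{sc:alg}

\textbf{A. SVRG:} Algorithm \ref{alg:svrg} is the method of Johnson and Zhang \cite{JZ}, in the factored form studied in \cite{ZMY}. The step size $\eta_k$ may depend on the earlier epochs.

\begin{algorithm}[h]
\caption{SVRG for problem \eqref{Eq:ncvx}}\label{alg:svrg}
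\begin{algorithmic}
\STATE \textbf{Parameters:} epoch length $m$, step sizes $\{\eta_k\}$, initial point $\tilde U^0$
\FOR{$k=0,1,\ldots$}
\STATE $\tilde X^k=\tilde U^k(\tilde U^k)^T$, \ $U^0=\tilde U^k$
\FOR{$t=0,\ldots,m-1$}
\STATE $X^t=U^t(U^t)^T$; draw $i$ uniformly from $\{1,\ldots,n\}$
\STATE $v_t=\nabla f_i(X^t)U^t-\nabla f_i(\tilde X^k)\tilde U^k+\nabla f(\tilde X^k)\tilde U^k$, \ $U^{t+1}=U^t-\eta_kv_t$
\ENDFOR
\STATE $\tilde U^{k+1}=U^m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{B. Window search:} To reach the exact thresholds, we combine gradient steps with an enumeration over the few eigenvectors next to the rank cut. Fix an integer $h\ge1$ and the window
\[
J:=\{j\in\{1,\ldots,p\}:\ r-h<j\le r+h\}.
\]
For $Y=\sum_j\sigma_j(Y)v_jv_j^T$ with orthonormal $v_j$, let
\[
P_J(Y):=\sum_{j\in J}v_jv_j^T,\qquad W(Y):=\sum_{j>r+h}\sigma_j(Y)v_jv_j^T .
\]
Let $\mathcal B(Y)$ consist of the matrices $v_iv_j^T+v_jv_i^T$ with $i\le j$ in $J$, and of $W(Y)$ if it is nonzero, all scaled to norm one. This is an orthonormal family with at most $4h^2$ members. Finally, let $\Phi(X):=X-\nabla f(X)/(2L)$, where $L$ is the Lipschitz constant of $\nabla f$.

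\begin{algorithm}[h]
\caption{Window search for problem \eqref{Eq:ncvx}}\label{alg:window}
\begin{algorithmic}
\STATE \textbf{Parameters:} window size $h$, depth $N$, initial matrix $Y^0$
\STATE Build the tree of depth $N$ with root $(Y^0,\sigma_r(Y^0))$, where the children of $(Y,\lambda)$ are
\STATE \quad (M1) \ $\big(\Pi_+(Y-\nabla f(Y)/(h^5L)),\ \lambda\big)$
\STATE \quad (M2) \ $\big(\Phi(\Pi(Y)),\ \lambda\big)$
\STATE \quad (M3) \ $(Y\pm\lambda B,\ \lambda)$ for all $B\in\mathcal B(Y)$
\STATE \quad (M4) \ $(Y,\ \lambda/2)$
\STATE Return the matrix $\Pi(Y)$ with the smallest value of $f$ over all nodes
\end{algorithmic}
\end{algorithm}

Enumerating a few nonconvex directions goes back to Vavasis \cite{Vav}. Our analysis is also inspired by subspace enumeration and by rounding through conditioning \cite{ABS,BRS}. Here the relevant directions depend on the unknown $\hat X$, so they must be discovered along the way.

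\section{Sharp Thresholds for Global Optimality}\label{sc:main}

We work under the following assumption.

\begin{Assump}\label{As}
Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb S^p$, the average $f$ is $\mu$-strongly convex on $\mathbb S^p$, and $r\le r^*$.
\end{Assump}

In \cite{ZMY}, every $f_i$ is assumed strongly convex, but only between matrices of rank $r$. Neither assumption implies the other. Our lower bounds have $n=1$, so they hold under both. Define
\[
\kappa:=\frac L\mu,\qquad \sigma:=\sigma_r(X^*),\qquad T:=\|X^*-X_r^*\|,\qquad f^*:=f(X^*),\qquad \hat f:=\min_{X\in\M}f(X).
\]
Throughout, $\hat X$ is any point of $\M$ with $f(\hat X)=\hat f$. We call $X\in\M$ a \emph{$\delta$-solution} if $f(X)\le\hat f+\delta L\sigma^2$.

\begin{Thm}[Tractability below the threshold]\label{Thm:easy}
Fix $\kappa>1$ and $\varepsilon>0$. Suppose that either
\begin{enumerate}
\item[(a)] $\varepsilon<1/\kappa$ and $r$ is arbitrary, or
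\item[(b)] $\varepsilon<2\sqrt\kappa/(\kappa-1)$ and $r$ is fixed.
\end{enumerate}
There are constants $h$ and $C$, depending only on $\kappa$ and $\varepsilon$ (and on $r$ in case (b)), with the following property. Let Assumption \ref{As} hold, $T\le\varepsilon\sigma$, and $\|Y^0-X^*\|\le\sigma/2$. Then for every $\delta\in(0,1)$, Algorithm \ref{alg:window} with depth $\lceil C\log(2/\delta)\rceil$ returns a $\delta$-solution.
\end{Thm}

Each node has at most $8h^2+3$ children, so the tree has $(2/\delta)^{O(1)}$ nodes, whatever the dimension. A node costs $O(1)$ evaluations of $f$ and $\nabla f$ and $O(1)$ eigendecompositions, which we take to be exact. The matrix $Y^0$ is obtained from $0$ by $O(\kappa\log(2\|X^*\|/\sigma))$ projected gradient steps on the convex problem \eqref{Eq:cvx}. Hence we have a fully polynomial approximation scheme that needs no warm start. Its exponent is large, and its purpose is to locate the threshold.

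\begin{Thm}[Hardness above the threshold]\label{Thm:hard}
Fix $\kappa>1$ and $\varepsilon$. Suppose that either
\begin{enumerate}
\item[(a)] $\varepsilon>1/\kappa$ and $r$ is part of the input, or
\item[(b)] $\varepsilon>2\sqrt\kappa/(\kappa-1)$ and $r\ge1$ is any fixed integer.
\end{enumerate}
Consider the instances that satisfy Assumption \ref{As} and $T\le\varepsilon\sigma$. Even when $X^*$ is given,
\begin{enumerate}
\item[(i)] finding a $p^{-6}$-solution is NP-hard, already for quadratic $f$ with rational coefficients;
\item[(ii)] any randomized algorithm that finds a $p^{-6}$-solution with probability $1/2$ needs $e^{\Omega(p)}$ evaluations of $f$ and $\nabla f$ in the worst case, even if it may evaluate them at matrices of any rank.
\end{enumerate}
\end{Thm}

Thus the bound on the rank-$r$ approximation error in \cite{BKS,ZMY} reflects a real barrier, but its dependence on $\tau:=\sigma_1(X^*)/\sigma_r(X^*)$ does not. The order $1/\kappa$ is forced only when the rank grows. Table \ref{Tab} compares the conditions, including those of the next section.

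\begin{table}[h]
\centering\small
\begin{tabular}{lccc}\toprule
Algorithm & $T/\sigma$ & $\dist^2(\tilde U^0,U_r^*)/\sigma$ & Finds, for $r<r^*$\\\midrule
FGD \cite{BKS} & $O(\kappa^{-1.5}\tau^{-1})$ & $O(\kappa^{-2}\tau^{-2})$ & a point near $X_r^*$\\
SVRG \cite{ZMY} & $O(\kappa^{-1}\tau^{-0.5})$ & $O(\kappa^{-1}\tau^{-1})$ & a point near $X_r^*$\\
SVRG (here, $\kappa\to\infty$) & $x/\kappa$, $x<1$ & $<(\sqrt2+\sqrt{2-x})^2/\kappa$ & the global optimum\\
Window search, any $r$ & $<1/\kappa$ & not needed & the global optimum\\
Window search, fixed $r$ & $<2\sqrt\kappa/(\kappa-1)$ & not needed & the global optimum\\\bottomrule
\end{tabular}
\caption{Conditions for solving \eqref{Eq:ncvx}. The first two rows are as tabulated in \cite{ZMY}, under restricted strong convexity. The bounds in the last three rows are sharp by Theorems \ref{Thm:hard} and \ref{Thm:radius}.}\label{Tab}
\end{table}

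\section{On Initialization Schemes}\label{sc:init}

We now turn to methods that work with the factor $U$ only. Let
\[
B_0:=\max_i\sup\{\|\nabla f_i(UU^T)\|_2:\dist(U,U_r^*)\le\sqrt\sigma\},\qquad \ell:=B_0+8L\sigma_1(X^*),
\]
and define the critical radius
\[
y^*(x):=\sqrt2+\sqrt{2-x},\qquad 0\le x<1 .
\]

\begin{Thm}[Linear convergence of SVRG to the global optimum]\label{Thm:svrg}
Let $0\le x<1$ and $0<y<y^*(x)$. There are $\kappa_0,c>0$, depending only on $x$ and $y$, with the following property. Let Assumption \ref{As} hold with $\kappa\ge\kappa_0$, and suppose that
\[
T\le x\sigma/\kappa,\qquad \dist(\tilde U^0,U_r^*)\le y\sqrt{\sigma/\kappa}.
\]
Then $\hat X$ is unique. If $\beta\in(0,1)$ and $0<\eta_{\min}\le\eta_k\le c\beta/(\ell m^{2/3})$ for all $k$, there is an event $\mathcal E$ of probability at least $1-\beta$ such that, for all $k$,
\[
c\mu\,\E\big[\|\tilde X^k-\hat X\|^2\mathbf 1_{\mathcal E}\big]\le\E\big[(f(\tilde X^k)-\hat f)\mathbf 1_{\mathcal E}\big]
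\le\frac{f(\tilde X^0)-\hat f}{(1+\min\{1,c\,\eta_{\min}m\mu\sigma\})^{k}} .
\]
\end{Thm}

Since $L$ may always be increased, the theorem applies to every $\kappa$ once $\kappa$ is replaced by $\max\{\kappa,\kappa_0\}$. The stabilized Barzilai--Borwein step sizes of \cite{ZMY}, with parameter $\epsilon\ge0$, lie between $1/(m(L+\epsilon))$ and $1/(m(\mu+\epsilon))$. This gives the following consequence.

\begin{Coro}[Step sizes]
The step size condition of Theorem \ref{Thm:svrg} holds for
\begin{enumerate}
\item[(1)] the fixed step size $c\beta/(\ell n^{2/3})$ with $m=n$, in which case $O\big((n+n^{2/3}\ell/(\beta\mu\sigma))\log(2/\delta)\big)$ component gradients reduce the error bound by a factor $\delta$;
\item[(2)] the stabilized Barzilai--Borwein step sizes with $m^{1/3}\ge\ell/(c\beta(\mu+\epsilon))$.
\end{enumerate}
\end{Coro}

Call a randomized algorithm \emph{factored} if it learns about $f$ only by querying matrices of rank at most $r$. A query returns $f$, the full gradient $\nabla f$, and any higher derivatives that exist there. Computation and memory are unrestricted. This class contains FGD and SVRG, together with their perturbed, preconditioned and second-order variants.

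\begin{Thm}[No factored method has a larger radius]\label{Thm:radius}
Let $0\le x<1$ and $y>y^*(x)$. There are $\kappa_0,c>0$, depending only on $x$ and $y$, with the following property. Let $\kappa\ge\kappa_0$, $p=r+1$ and $\tilde U^0=[\,\mathbf I_r\ \ 0\,]^T$. For every factored algorithm that makes $N$ queries, there is an $f$ satisfying Assumption \ref{As} with
\[
\mu=1,\quad L=\kappa,\quad \sigma_1(X^*)=\sigma=1,\quad T=x/\kappa,\quad \dist(\tilde U^0,U_r^*)\le y/\sqrt\kappa,
\]
on which the output $X$ satisfies $f(X)\ge\hat f+5/\kappa$ with probability at least $1-2(N+1)e^{-cr/\kappa}$.
\end{Thm}

For $r=r^*$, the critical squared radius is therefore asymptotic to $8\sigma/\kappa$. As $x\uparrow1$, it decreases only to $(1+\sqrt2)^2\sigma/\kappa$. For $x>1$, even starting at $U_r^*$ does not help, by Theorem \ref{Thm:hard}. These results settle the worst-case behavior of the three schemes discussed in \cite{ZMY}.

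\textbf{Scheme I} runs projected gradient descent on \eqref{Eq:cvx} and then factors $\Pi(Y)$, where $Y$ is the last iterate. Once $\|Y-X^*\|\le\sigma/\kappa$, and if $x<1$, we have $\|\Pi(Y)-X_r^*\|\le2\|Y-X_r^*\|\le4\sigma/\kappa$. The inequality $2(\sqrt2-1)\sigma\,\dist^2(U,U_r^*)\le\|UU^T-X_r^*\|^2$ of \cite[Lemma 5.4]{Tu} then gives a distance of at most $5\sqrt\sigma/\kappa$. So for large $\kappa$, this scheme followed by SVRG finds $\hat X$ at a linear rate.

\textbf{Schemes II and III} use a spectral and a random initial point. Both are factored, so Theorem \ref{Thm:radius} rules out a general guarantee for them, whichever factored method follows.

\section{Outline of Proofs}\label{sc:outline}

Theorem \ref{Thm:easy} rests on two lemmas. In both, we assume that Assumption \ref{As} holds, that $T\le\varepsilon\sigma$, and that we are in case (a) or (b) of that theorem. Replacing $f(X)$ by $f(\sigma X)/(L\sigma^2)$, we take $L=\sigma=1$. Constants depend only on $\kappa$ and $\varepsilon$, and on $r$ in case (b).

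The first lemma says that if neither a convex gradient step nor the window helps, then we are already close to $\hat X$.

\begin{Lemm}[Global phase]\label{Lemm:global}
For every $\Delta>0$ there is $h_1$ such that the following holds for all $h\ge h_1$. If $M\succeq0$ satisfies
\begin{align}
&f(M)+\frac1{2\kappa}\|M-\hat X\|^2\le\hat f+\frac1h,\label{Eq:G1}\\
&|\ip{B}{M-\hat X}|\le h^{-2}\quad\text{for all }B\in\mathcal B(M),\label{Eq:G2}
\end{align}
then $\|M-\hat X\|\le\Delta$.
\end{Lemm}

The second says that near $\hat A:=\Phi(\hat X)$, move (M2) contracts except in the window.

\begin{Lemm}[Local phase]\label{Lemm:local}
There are constants $\Delta_0>0$, $q<1$ and $h_0$ such that the following holds for all $h\ge h_0$. If $F:=Y-\hat A$ satisfies $\|F\|\le\Delta_0$, then $\|\Pi(Y)-\hat X\|\le3\|F\|$ and
\[
\|\Phi(\Pi(Y))-\hat A\|\le q\|F\|+3\|P_J(Y)FP_J(Y)\| .
\]
\end{Lemm}

\textbf{Proof of Theorem \ref{Thm:easy}:} Take $h\ge\max\{h_0,h_1,8\varepsilon^2,2\}$, where $h_1$ corresponds to $\Delta=\Delta_0/2$. We exhibit one good path in the tree, using the following fact. If $|\ip{B}{Y-Z}|\ge\lambda$ for a matrix $Z$ and some $B\in\mathcal B(Y)$, then one of the moves (M3) lowers $\|Y-Z\|^2$ by at least $\lambda^2$.

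\emph{Stage 1.} Apply (M4) until $h^{-2}/2\le\lambda\le h^{-2}$. From a node $Y$, let (M1) lead to $M$. Put $s=h^{-5}$, $E_0=\|Y-\hat X\|^2$ and $E=\|M-\hat X\|^2$. The projected gradient inequality \cite[Theorem 10.16]{Beck} and strong convexity give $2s(f(M)-\hat f)\le(1-s/\kappa)E_0-E$, that is,
\begin{equation}\label{Eq:pg}
(1-s/\kappa)(E_0-E)\ge2s\Big(f(M)+\frac E{2\kappa}-\hat f\Big).
\end{equation}
Lemma \ref{Lemm:basic}(a) gives $f(M)\ge f^*\ge\hat f-\varepsilon^2/2$, so we always have $E\le E_0+s\varepsilon^2$.

If \eqref{Eq:G1} fails, then $E\le E_0-2h^{-6}$ by \eqref{Eq:pg}. If \eqref{Eq:G2} fails, a further move (M3) brings the squared distance down to at most $E_0+s\varepsilon^2-h^{-4}/4\le E_0-h^{-4}/8$. If both hold, then $\|M-\hat X\|\le\Delta_0/2$ by Lemma \ref{Lemm:global}. At the root, $\|Y^0-\hat X\|\le1/2+\sqrt\kappa\,\varepsilon$ by Lemma \ref{Lemm:basic}(a). So the last case occurs within $O(1)$ moves. Then $\|\Pi(M)-\hat X\|\le\Delta_0$. As $\Phi$ is a contraction, (M2) leads to within $\Delta_0$ of $\hat A$.

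\emph{Stage 2.} Set $\Delta=\Delta_0$. After $O(1)$ moves (M4) we have $\lambda=c_1\Delta$, where $c_1\le(1-q)/(24h)$ and $c_1$ is bounded below by a positive constant. Suppose that $\Delta/2<\|F\|\le\Delta$, where $F=Y-\hat A$. If $|\ip BF|\ge\lambda$ for some $B\in\mathcal B(Y)$, then (M3) lowers $\|F\|^2$ by $c_1^2\Delta^2$. Otherwise
\[
\|P_J(Y)FP_J(Y)\|\le2h\lambda\le(1-q)\|F\|/6,
\]
and by Lemma \ref{Lemm:local}, (M2) multiplies $\|F\|$ by at most $(1+q)/2$. Hence $\|F\|\le\Delta/2$ after $O(1)$ moves. We then halve $\Delta$ and $\lambda$, and repeat.

At depth $O(\log(2/\delta))$ we obtain $\|X-\hat X\|^2\le\delta$ for $X=\Pi(Y)$. One more move (M2) yields the candidate $\Pi(\Phi(X))$. It minimizes over $Z\in\M$ the upper bound $f(X)+\ip{\nabla f(X)}{Z-X}+\|Z-X\|^2$ of $f(Z)$. Taking $Z=\hat X$ and using convexity, we see that its value is at most $\hat f+\delta$. $\Box$

\section{Conclusion}\label{sc:concl}

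For strongly convex objectives, the rank-$r$ approximation error decides the worst-case complexity of nonconvex semidefinite optimization. The threshold is $\sigma_r(X^*)/\kappa$ in general, and $2\sqrt\kappa\,\sigma_r(X^*)/(\kappa-1)$ at fixed rank. For large $\kappa$, SVRG reaches the first threshold, and does so from the largest radius available to any factored method. We have not determined the behavior exactly at the thresholds, the critical radius at finite $\kappa$, or the best exponent in Theorem \ref{Thm:easy}.

\newpage
\section*{Supplementary Material: Proofs}

Let $S^*:=\nabla f(X^*)$. Optimality for \eqref{Eq:cvx} means that $S^*\succeq0$ and $S^*X^*=0$. We write
\[
\gamma(X):=\|\nabla f(X)-S^*\|,\qquad K:=\frac{(\kappa-1)^2}{4\kappa}.
\]
In particular, $\nabla f(X)\succeq-\gamma(X)\mathbf I$. We use the standard inequality \cite[Theorem 2.1.12]{Nes}
\begin{equation}\label{Eq:coer}
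(L+\mu)\ip{\nabla f(X)-S^*}{X-X^*}\ge\mu L\|X-X^*\|^2+\gamma(X)^2,
\end{equation}
and the Hoffman--Wielandt inequality $\sum_j(\sigma_j(Y)-\sigma_j(Z))^2\le\|Y-Z\|^2$. For $h<r$, the latter implies
\begin{equation}\label{Eq:HW}
\sigma_{r-h}(Y)\ge\sigma-\|Y-X^*\|/\sqrt h .
\end{equation}
Two elementary lemmas used throughout are collected in Section F.

\subsection*{A. Proof of Lemma \ref{Lemm:global}}

Suppose that the lemma is false. Then there is a sequence of instances and matrices $M$, with $h\to\infty$, that satisfy \eqref{Eq:G1}, \eqref{Eq:G2} and $E:=\|M-\hat X\|^2>\Delta^2$. Put $\gamma=\gamma(M)$ and $t=\|M-\Pi(M)\|\le\sqrt E$. Lemma \ref{Lemm:basic}(a) and \eqref{Eq:G1} give
\begin{equation}\label{Eq:A1}
\gamma^2+E/\kappa\le\varepsilon^2+o(1),\qquad \|M-X^*\|^2\le\kappa\varepsilon^2+o(1).
\end{equation}
We pass to a subsequence along which the bounded scalars $\gamma,t,E$ converge. Since $M-\Pi(M)\succeq0$ and $S^*\succeq0$, smoothness gives $\hat f\le f(\Pi(M))\le f(M)+\gamma t+t^2/2$. Together with \eqref{Eq:G1}, this yields
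\begin{equation}\label{Eq:A2}
E/\kappa\le2\gamma t+t^2+o(1).
\end{equation}
In particular, $\lim t>0$.

\emph{Step 1: the tail of $M$ lies in the window.} Let $Q$ project onto the eigenvectors of $M$ with index above $r$. We claim that $\ip Q{\hat X}$ is bounded. Note that $\|\Pi(M)-\hat X\|\le2\sqrt E$. In case (b), $\ip Q{\hat X}\le\sqrt r\,\|Q\hat XQ\|\le2\sqrt{rE}$. In case (a), $\sigma_r(M)\ge1-\sqrt\kappa\,\varepsilon-o(1)$ is bounded away from zero, and the claim follows from Lemma \ref{Lemm:curv}.

Let $W=W(M)$. Then $\|W\|_2\le t/\sqrt h$, so by \eqref{Eq:G2},
\[
\|W\|^2=\ip W{M-\hat X}+\ip W{\hat X}\le h^{-2}\|W\|+\|W\|_2\ip Q{\hat X}\to0 .
\]
From now on, we write all matrices in the eigenbasis of $M$. We have shown the first of the following relations, and the second follows from \eqref{Eq:G2}:
\begin{equation}\label{Eq:A3}
\sum_{j\in J,\ j>r}\sigma_j(M)^2=t^2-o(1),\qquad \|\hat X_{JJ}-M_{JJ}\|\le2/h .
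\end{equation}
If $h\ge r$ along a subsequence, then $J$ contains $1,\ldots,r$. As $\hat X_{JJ}$ has rank at most $r$, \eqref{Eq:A3} and the Eckart--Young theorem give $t\to0$, a contradiction. This settles case (b). In case (a), we may now assume that $h<r$.

\emph{Step 2: a nonzero tail forces a large distance.} Let $H=\{1,\ldots,r-h\}$. By \eqref{Eq:HW}, $M_{HH}\succeq(1-o(1))\mathbf I$. Since $\lim E\le\kappa\varepsilon^2<1$, the block $\hat X_{HH}$ is eventually positive definite. The Schur complement $\hat X_{JJ}-\hat X_{JH}\hat X_{HH}^{-1}\hat X_{HJ}$ has rank at most $r-|H|=h$. So \eqref{Eq:A3} and the Eckart--Young theorem give
\[
\|\hat X_{JH}\hat X_{HH}^{-1}\hat X_{HJ}\|\ge t-o(1).
\]
The matrix $\hat X_{HH}^{-1/2}\hat X_{HJ}\hat X_{JH}\hat X_{HH}^{-1/2}$ has the same norm, and its inner product with $\hat X_{HH}$ is $\|\hat X_{HJ}\|^2$. Scaling it down if necessary, we obtain $R\succeq0$ with $\|R\|=t-o(1)$ and $\ip{\hat X_{HH}}R\le\|\hat X_{HJ}\|^2$. Since $M_{HJ}=0$ and $\mathrm{tr}(R)\ge\|R\|$,
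\begin{equation}\label{Eq:A4}
E\ge\|M_{HH}-\hat X_{HH}\|^2+2\ip{\hat X_{HH}}R\ge2\ip{M_{HH}}R-\|R\|^2\ge2t-t^2-o(1).
\end{equation}

\emph{Step 3: conclusion.} Pass to the limit and write $u=1/\kappa$. We have $0<t\le1$. By \eqref{Eq:A2} and \eqref{Eq:A4}, $u(2-t)\le2\gamma+t$, so $\gamma\ge u-t$. Now \eqref{Eq:A1} and \eqref{Eq:A4} give
\[
\varepsilon^2\ge(u-t)_+^2+u(2t-t^2).
\]
If $t\le u$, the right side equals $u^2+(1-u)t^2\ge u^2$. If $t>u$, it is at least $ut>u^2$. Both contradict $\varepsilon<1/\kappa$. $\Box$

\subsection*{B. Proof of Lemma \ref{Lemm:local}}

By Lemma \ref{Lemm:basic}(c), $z:=\sigma_r(\hat X)\ge z_0$ for a constant $z_0\in(0,1]$. This is the only place where the threshold in case (b) is used. Let $(\hat a_l,\hat v_l)$ and $(a_j,v_j)$ be the ordered eigenpairs of $\hat A$ and $Y$. By Lemma \ref{Lemm:basic}(a) and (b), $\Pi(\hat A)=\hat X$ and
\begin{equation}\label{Eq:B1}
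\hat a_l=\sigma_l(\hat X)\ge z\quad(l\le r),\qquad \hat a_l\le z/2\quad(l>r),\qquad \sum_{l>r}(\hat a_l)_+^2\le\varepsilon^2/4 .
\end{equation}

Fix $\vartheta\in(0,1/(2\kappa))$, with $\vartheta>\varepsilon/2$ in case (a). Choose $\zeta\in(0,z_0/10]$ so small that $2\zeta/(z_0-\zeta)\le\vartheta$ and, in case (a), $(\varepsilon/2+\zeta)/(1-2\zeta)\le\vartheta$. We require $\Delta_0\le\zeta/4$, so that $|a_j-\hat a_j|\le\zeta/4$ for all $j$. Let $I$ consist of
\begin{itemize}
\item the indices $l>r$ with $\hat a_l>\zeta$;
\item in case (a), the indices $l\le r$ with $\hat a_l<1-\zeta$, and in case (b), all indices $l\le r$.
\end{itemize}
Let $P_I$ and $\hat P_I$ project onto the eigenvectors of $Y$ and of $\hat A$ with indices in $I$. We have
\[
v_j^TF\hat v_l=(a_j-\hat a_l)\,v_j^T\hat v_l,\qquad v_j^T(\Pi(Y)-\hat X)\hat v_l=(a_j\mathbf 1_{j\le r}-\hat a_l\mathbf 1_{l\le r})\,v_j^T\hat v_l .
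\]
If $j,l\le r$, the two entries agree. If $j,l>r$, the second vanishes. Otherwise, the second is the first divided by $1-\rho$, where $\rho=\hat a_l/a_j$ if $j\le r<l$, and $\rho=a_j/\hat a_l$ if $l\le r<j$. By \eqref{Eq:B1}, we always have $\rho\le2/3$. By the choice of $\zeta$, we have $\rho\le\vartheta$ unless both $j$ and $l$ are in $I$. Hence $\|\Pi(Y)-\hat X\|\le3\|F\|$, and
\begin{equation}\label{Eq:B2}
\|\Pi(Y)-\hat X\|\le\frac{\|F\|}{1-\vartheta}+3\|P_IF\hat P_I\| .
\end{equation}

It remains to replace the unknown $\hat P_I$ by $P_J=P_J(Y)$. Take $h_0\ge4\kappa\varepsilon^2/\zeta^2$, and also $h_0\ge r$ in case (b). By \eqref{Eq:B1}, $\hat a_j\le\zeta/2$ for $j>r+h$. By \eqref{Eq:HW} and Lemma \ref{Lemm:basic}(a), $\hat a_j\ge1-\zeta/2$ for $j\le r-h$. Every $l\in I$ has $\hat a_l>\zeta$, and in case (a) also $\hat a_l<1-\zeta$. Thus $I\subset J$, and $|a_j-\hat a_l|\ge\zeta/4$ whenever $j\notin J$ and $l\in I$. The formula for $v_j^TF\hat v_l$ then gives $\|(\mathbf I-P_J)\hat P_I\|\le4\|F\|/\zeta$, so
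\[
\|P_IF\hat P_I\|\le\|P_JFP_J\|+4\|F\|^2/\zeta .
\]
Finally, $\Phi$ is Lipschitz with constant $1-1/(2\kappa)$. By \eqref{Eq:B2}, the lemma holds with
\[
q=\frac{1-1/(2\kappa)}{1-\vartheta}+\frac{12\Delta_0}\zeta ,
\]
which is less than $1$ if $\Delta_0$ is small. Neither $q$ nor $\Delta_0$ depends on $h$. $\Box$

\subsection*{C. Proof of Theorem \ref{Thm:hard}}

Decreasing $\kappa$ slightly, we may assume that it is rational. Put $\theta=1-1/\kappa$. Let $d$ be large, and let $\mathcal K\subset\mathbb R^d$ be a closed convex set containing $0$. We encode the task of finding a vector of $\{\pm1\}^d$ in $\mathcal K$. Implied constants depend only on $\kappa$ and $\varepsilon$, and on $r$ in case (b).

Write $w(X)=(X_{1p},\ldots,X_{dp})$. For a diagonal matrix $C$, an affine subspace $\mathcal D\subset\mathbb R^p$ and a number $\alpha>0$, all chosen below, define
\begin{equation}\label{Eq:gadget}
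f(X)=\frac12\|X-C\|^2+\frac{\kappa-1}2\dist^2(X,\mathcal A),\qquad \mathcal A=\{X:\diag(X)\in\mathcal D,\ w(X)\in\alpha\mathcal K\}.
\end{equation}
This function is $1$-strongly convex, and its gradient is $\kappa$-Lipschitz. The projection $C'$ of $C$ onto $\mathcal A$ is diagonal and does not depend on $\mathcal K$. The gradient of $f$ vanishes at $C+\theta(C'-C)$. In both cases this matrix is positive definite, so it equals $X^*$.

\emph{Case (a).} Take $r=d$, $p=d+1$ and $C=\mathbf I$. For a small rational $b>0$, let $\mathcal D$ be the single point $(1-b/d,\ldots,1-b/d,\,b)$, and let $\alpha=\sqrt{b(1-b)/d}$. Then
\[
\sigma=1-\theta b/d,\qquad T=1/\kappa+\theta b,
\]
so $T\le\varepsilon\sigma$ if $b$ is small enough. For a unit vector $u$, the matrix $Z_u=\mathbf I-uu^T$ is a nearest point of $\M$ to $C$. If $\xi\in\mathcal K\cap\{\pm1\}^d$, then $Z_u\in\mathcal A$ for $u=(-\sqrt{b/d}\,\xi,\sqrt{1-b})$.

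\emph{Case (b).} Take $p=d+r+1$, $b=\lceil\sqrt{d/\kappa}\rceil$ and $\alpha=1/(d+1)$. Let $P_0$ project onto the $r-1$ coordinates $d+2,\ldots,d+r$, and let $C=\mathbf I+bP_0$. With $G=\{1,\ldots,d,p\}$, let $\mathcal D$ be given by
\[
X_{jj}=X_{pp}\quad(j\in G),\qquad \sum_{j\in G}X_{jj}-bX_{d+1,d+1}=1 .
\]
The matrix $C$ satisfies the first group of equations, whose normals are orthogonal to that of the last one. Hence $C'-C$ has diagonal entries $-a$ on $G$, $ab$ at $d+1$, and $0$ elsewhere, where $a=(d-b)/(d+1+b^2)$. As $d\to\infty$, we have $a\to\kappa/(\kappa+1)$ and
\[
\frac T\sigma=\frac{\sqrt{d+1}\,(1-\theta a)}{1+\theta ab}\longrightarrow\frac{2\sqrt\kappa}{\kappa-1}<\varepsilon .
\]
For a unit vector $u\in\ker P_0$, the matrix $Z_u=(1+b)P_0+uu^T$ is a nearest point of $\M$ to $C$. If $\xi\in\mathcal K\cap\{\pm1\}^d$, then $Z_u\in\mathcal A$ for $u=(\xi,0,\ldots,0,1)/\sqrt{d+1}$.

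\emph{Decoding.} Suppose that $\mathcal K$ contains a sign vector. Then $\hat f=\frac12\dist^2(C,\M)$. Let $X$ be a $p^{-6}$-solution, and put $\nu=d^{-5/2}$. As $\sigma^2=O(d)$, we have
\[
\|X-C\|^2-\dist^2(C,\M)=O(\nu^2),\qquad \dist(X,\mathcal A)=O(\nu).
\]
We claim that $\|X-Z_u\|=O(\nu)$ for some $u$. In case (a), take a unit vector $u\in\ker X$; then $\|X-C\|^2=1+\|X-Z_u\|^2$. In case (b), take a rank-$r$ projector $P$ with $X=PXP$. Using $\|PCP\|^2\le\mathrm{tr}(PC^2)$, we get
\[
\|X-C\|^2-\dist^2(C,\M)\ge\|X-PCP\|^2+b^2\|(\mathbf I-P)P_0\|^2 .
\]
Choose a unit vector $u\in\mathrm{range}(P)\cap\ker P_0$, and let $P'=P_0+uu^T$. Then $\|P-P'\|^2=2\|(\mathbf I-P)P_0\|^2=O(\nu^2/b^2)$. Since $P'CP'=Z_u$ and $\|C\|_2\le2b$, the claim follows.

So $Z_u$ is within $O(\nu)$ of $\mathcal A$. In case (a), this gives $u_j^2=b/d+O(\nu)$ for $j\le d$, and $u_p^2=1-b+O(\nu)$. In case (b), it gives $(1+b)u_{d+1}^2=O(\sqrt d\,\nu)$, and then $u_j^2=1/(d+1)+O(\nu)$ for $j\in G$. In both cases, every entry of $w(X)$ has absolute value $\alpha+O(\sqrt d\,\nu)$. As $1/\alpha=O(d)$, we conclude that
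\begin{equation}\label{Eq:decode}
\dist(\mathrm{sign}\,w(X),\mathcal K)=O(d^2\nu)=o(1).
\end{equation}

\emph{Proof of (i).} Monotone one-in-three satisfiability is NP-complete \cite{Sch}. Given an instance, add one variable $\xi_0$, and write each clause $(i,j,l)$ as $\xi_i+\xi_j+\xi_l+\xi_0=0$. Pad with unused variables so that $d$ is large, and let $\mathcal K$ be the solution space. It contains a sign vector if and only if the instance is satisfiable. Now $\mathcal A$ is a rational affine subspace, so $f$ is a rational quadratic that can be computed in polynomial time. If the instance is satisfiable, \eqref{Eq:decode} shows that $\mathrm{sign}\,w(X)$ satisfies each equation up to an integer error of size $o(1)$, hence exactly.

\emph{Proof of (ii).} We use the classical device of hiding a spike on a ball. Let $\mathcal K_0$ be the centered ball of radius $\sqrt d/2$. Let $\mathcal K$ be the convex hull of $\mathcal K_0$ and a uniformly random $\xi\in\{\pm1\}^d$. A point of $\mathcal K$ with norm $\sqrt d-o(1)$ is within $o(1)$ of $\xi$. So \eqref{Eq:decode} forces $\mathrm{sign}\,w(X)=\xi$.

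A fixed vector $v$ has the same projection onto $\mathcal K$ and $\mathcal K_0$ unless $\ip v\xi>\|v\|\sqrt d/2$. By Hoeffding's inequality, this has probability at most $e^{-d/8}$. Fix the algorithm's randomness, and run it on the function \eqref{Eq:gadget} built from $\mathcal K_0$. Its $N$ queries and its output do not depend on $\xi$. Except with probability $Ne^{-d/8}$, the run on $\mathcal K$ is identical. The success probability is therefore at most $Ne^{-d/8}+2^{-d}$. $\Box$

\subsection*{D. Proof of Theorem \ref{Thm:svrg}}

We may increase $y$ so that $y\ge\sqrt2$. Put $y_1=(y+y^*(x))/2$, $d_0=y\sqrt{\sigma/\kappa}$ and $d_1=y_1\sqrt{\sigma/\kappa}$. For a given $U$, let $X=UU^T$, let $V=U_r^*R$ be a nearest factor of $X_r^*$, and put $D=U-V$ and $d=\|D\|$. The optimality of $R$ makes $U^TD$ symmetric.

\begin{Lemm}[Geometry inside the critical radius]\label{Lemm:geo}
There are $\kappa_0,c_0>0$, depending only on $x$ and $y$, such that for $\kappa\ge\kappa_0$:
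\begin{enumerate}
\item[(a)] $f(Z)-\hat f\ge c_0\mu\|Z-\hat X\|^2$ for all $Z\in\M$;
\item[(b)] $\|\nabla f(X)U\|^2\ge c_0\mu\sigma(f(X)-\hat f)$ if $d\le d_1$;
\item[(c)] $\ip{\nabla f(X)U}D\ge0$ if $d_0\le d\le d_1$.
\end{enumerate}
\end{Lemm}

\textbf{Proof.} Normalize $\mu=\sigma=1$, and put $x'=(1+x)/2$ and $\gamma=\gamma(X)$.

\emph{Small gradient.} Suppose that $\gamma\le x'$ and $\sigma_r(X)\ge1-6/\sqrt\kappa$. Let $Q$ project onto $\ker X$, and write $\nabla f(X)=Q\nabla f(X)Q+G_T$. For large $\kappa$, we have $\|G_T\|^2\le2\|\nabla f(X)U\|^2/\sigma_r(X)\le4\|\nabla f(X)U\|^2$ and $1-\gamma/\sigma_r(X)\ge(1-x')/2$. Strong convexity and Lemma \ref{Lemm:curv} give, for $Z\in\M$,
\[
f(Z)\ge f(X)-\|G_T\|\,\|Z-X\|+\frac{1-x'}4\|Z-X\|^2 .
\]
By Lemma \ref{Lemm:basic}, this applies at $X=\hat X$ with $G_T=0$, which proves (a). If $d\le d_1$, then $\sigma_r(X)\ge(1-d)^2\ge1-6/\sqrt\kappa$. Taking $Z=\hat X$ then gives $f(X)-\hat f\le\|G_T\|^2/(1-x')$, which proves (b) for $\gamma\le x'$.

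\emph{Large gradient or large distance.} Put $s=\sqrt\kappa\,d$. It remains to treat the two regions
\[
\{y\le s\le y_1,\ \gamma\ge0\}\qquad\text{and}\qquad\{0\le s\le y_1,\ \gamma\ge x'\}.
\]
The quantity $2s^2+\gamma^2-\gamma(s^2+x)$ is positive on both. On the first, this holds because $s^2+x<2\sqrt2\,s$ between the roots $\sqrt2\pm\sqrt{2-x}$. On the second, it holds because the quantity is affine in $s^2$ and positive at $s=0$ and $s=y_1$. The ratio $\gamma(s^2+x)/(2s^2+\gamma^2)$ tends to $0$ as $\gamma\to\infty$. So by compactness there is $c_1\in(0,1/2)$ such that, on both regions,
\begin{equation}\label{Eq:D1}
\gamma(s^2+x)\le(1-c_1)^2(2s^2+\gamma^2),\qquad 2s^2+\gamma^2\ge1/4 .
\end{equation}
Let $W=DD^T+X^*-X_r^*\succeq0$. Then
\[
UD^T+DU^T=X-X^*+W,\qquad \|W\|\le(s^2+x)/\kappa .
\]
As $U^TD$ is symmetric, $\|UD^T+DU^T\|^2\ge2\sigma_r(X)d^2$. Hence $\sqrt\kappa\,\|X-X^*\|\ge\sqrt2\,s-O(\kappa^{-1/2})$. Let $P=\ip{\nabla f(X)}{X-X^*}$. By \eqref{Eq:coer}, $\ip{S^*}{X-X^*}\ge0$ and the second part of \eqref{Eq:D1}, we have $\kappa P\ge(1-c_1)(2s^2+\gamma^2)$ for large $\kappa$. Therefore $P\ge d^2$, and
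\[
2\ip{\nabla f(X)U}D=P+\ip{\nabla f(X)}W\ge P-\gamma\|W\|\ge c_1P .
\]
This proves (c). It also gives $4d^2\|\nabla f(X)U\|^2\ge c_1^2P^2>0$, so $\|\nabla f(X)U\|^2\ge c_1^2P/4$. Since $P\ge f(X)-f^*\ge f(X)-\hat f$, this completes (b). $\Box$

\textbf{Proof of Theorem \ref{Thm:svrg}.} The variance estimate below is of the type used for nonconvex SVRG in \cite{Reddi}. Write $\sigma_1=\sigma_1(X^*)$ and $\mathcal N=\{U:d\le d_1\}$. For large $\kappa$, every $U\in\mathcal N$ has $d\le\sqrt\sigma$ and $\|U\|_2\le2\sqrt{\sigma_1}$. Since $\|UU^T-U'U'^T\|\le(\|U\|_2+\|U'\|_2)\|U-U'\|$, each map $U\mapsto\nabla f_i(UU^T)U$ is $\ell$-Lipschitz on $\mathcal N$. For the same reason,
\begin{equation}\label{Eq:D2}
g(U+H)\le g(U)+2\ip{\nabla f(X)U}H+\ell\|H\|^2\qquad\text{if }U\in\mathcal N,\ \|U+H\|_2\le2\sqrt{\sigma_1}.
\end{equation}
Moreover, $\|\nabla f(X_r^*)V\|\le LT\sqrt{\sigma_1}\le\ell T/\sqrt\sigma$, because $S^*V=0$. This has two consequences.

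First, the right side of \eqref{Eq:D2} is minimized at an $H$ of norm at most $d+T/\sqrt\sigma$, where \eqref{Eq:D2} applies. So the right side is at least $\hat f$ for \emph{every} $H$. Second, \eqref{Eq:D2} at $V$ and $f(X_r^*)\le f^*+LT^2/2$ give
\begin{equation}\label{Eq:D3}
f(\tilde X^0)-\hat f\le\ell(d_0+T/\sqrt\sigma)^2\le16\ell\sigma/\kappa .
\end{equation}

Let $\mathcal E$ be the event that no iterate leaves $\mathcal N$. Before the first exit, put $G_t=\nabla f(X^t)U^t$ and $\Psi_t=g(U^t)-\hat f$. From the first exit on, freeze the iterate and put $v_t=G_t=0$ and $\Psi_t=0$. By \eqref{Eq:D2} and the first consequence, at every step
\begin{equation}\label{Eq:D4}
\Psi_{t+1}\le\Psi_t-2\eta_k\ip{G_t}{v_t}+\ell\eta_k^2\|v_t\|^2 .
\end{equation}

\emph{One epoch.} Condition on the past, and write $\eta=\eta_k$ and $a=c\beta\le1/4$, so that $\eta\ell m^{2/3}\le a$. Let
\[
\Gamma=\sum_{t<m}\E\|G_t\|^2,\qquad \Sigma=\sum_{t<m}\E\|v_t-G_t\|^2 .
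\]
The terms $v_t-G_t$ are martingale differences, with conditional variance at most $\ell^2\|U^t-U^0\|^2$. Also, $\E\|U^t-U^0\|^2\le2\eta^2(m\Gamma+\Sigma)$. Hence $\Sigma\le2\eta^2\ell^2m(m\Gamma+\Sigma)$, which gives $\Sigma\le3\eta^2\ell^2m^2\Gamma$ and
\begin{equation}\label{Eq:D5}
\ell\eta^2\sum_{t<m}\E\|v_t\|^2=\ell\eta^2(\Gamma+\Sigma)\le(a+3a^3)\eta\Gamma\le2a\eta\Gamma .
\end{equation}
By \eqref{Eq:D4} and \eqref{Eq:D5}, the decrease $\Lambda:=\Psi_0-\E\Psi_m$ is at least $\frac32\eta\Gamma$. They also give $\E\Psi_t\ge\E\Psi_m-\Lambda/3$ for every $t$. With $\rho=c_0\mu\sigma\eta m$, Lemma \ref{Lemm:geo}(b) now yields $\Lambda\ge\frac32\rho\,(\E\Psi_m-\Lambda/3)$. It follows that
\[
\E\Psi_m\le\Psi_0/(1+\min\{1,\rho\}).
\]
Iterating this and using Lemma \ref{Lemm:geo}(a), we obtain the two inequalities of the theorem and the uniqueness of $\hat X$.

\emph{Probability of exit.} Let $\psi(U)=(d-d_0)_+^2$. This is the squared distance from $U$ to the set $\{d\le d_0\}$, and it is attained at $U-(1-d_0/d)_+D$. Comparing $U^{t+1}$ with this point and using Lemma \ref{Lemm:geo}(c), we get $\E\psi(U^{t+1})\le\E\psi(U^t)+\E[\eta_k^2\|v_t\|^2]$. By \eqref{Eq:D5}, the increments of one epoch add up to at most $4a\,\E\Lambda/(3\ell)$. Summing over the epochs and using \eqref{Eq:D3}, we find that $\E\psi\le22a\sigma/\kappa$ at all times. After an exit, $\psi\ge(y_1-y)^2\sigma/\kappa$. So the probability of an exit is at most $22a/(y_1-y)^2$, which is at most $\beta$ if $c$ is small. $\Box$

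\subsection*{E. Proof of Theorem \ref{Thm:radius}}

We first hide a minimizer behind a fixed quadratic. The construction follows the approach to smooth convex interpolation in \cite{THG}.

\begin{Lemm}[Hiding a minimizer]\label{Lemm:hide}
Let $\nu=(L-\mu)/2>0$, $Z\in\mathbb S^p$, and
\[
\Omega=\{A\in\mathbb S^p:\ 2L|\ip AZ|\le\nu(\|A\|^2-\|Z\|^2/K)\}.
\]
There is a $\mu$-strongly convex function $F$ with $L$-Lipschitz gradient such that $\nabla F(Z)=0$ and $F(A)=\frac{L+\mu}4\|A\|^2$ on $\Omega$.
\end{Lemm}

\textbf{Proof.} Put $b=\mu L\|Z\|^2/(4\nu)$. As $K=\nu^2/(\mu L)$, the set $\Omega$ is given by $2L|\ip AZ|\le\nu\|A\|^2-4b$. Define
\begin{align*}
\phi(Y)&=\max\Big\{b-\mu\ip ZY,\ \sup_{A'\in\Omega}\big(\nu\ip{A'}Y-\tfrac\nu4\|A'\|^2\big)\Big\},\\
F(A)&=\tfrac\mu2\|A\|^2+\min_Y\big\{\phi(Y)+\nu\|A-Y\|^2\big\}.
\end{align*}
The supremum is at most $\nu\|Y\|^2$, so $\phi$ is finite and convex. The minimum is a Moreau envelope, which is convex with $2\nu$-Lipschitz gradient. Hence $F$ has the required curvature. The minimizing $Y$ is characterized by $2\nu(A-Y)\in\partial\phi(Y)$, and then $\nabla F(A)=\mu A+2\nu(A-Y)$.

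If $A\in\Omega$, the piece indexed by $A$ is active at $Y=A/2$, where $\phi(Y)=\nu\|A\|^2/4$. So this $Y$ is the minimizer, and $F(A)=(\mu+\nu)\|A\|^2/2$, as claimed. At $Y=LZ/(2\nu)$, the first piece equals $-b$ and all the others are at most $-b$. Thus $2\nu(Z-Y)=-\mu Z\in\partial\phi(Y)$, and $\nabla F(Z)=0$. $\Box$

\textbf{Proof of Theorem \ref{Thm:radius}.} We may assume that $r\ge\kappa$, since otherwise the claim is void for $c\le\log2$. Put $\varepsilon=x/\kappa$, $\varphi=y/\sqrt\kappa$ and $s=\sin^2\varphi$. For $\omega$ uniform on the unit sphere of $\mathbb R^r$, let
\[
u=(\omega\sin\varphi,\ \cos\varphi),\qquad X_\omega=\mathbf I-(1-\varepsilon)uu^T .
\]
Let $t=\varepsilon+(1-\varepsilon)s$, $M=\diag(1,\ldots,1,t)$ and $Z_\omega=X_\omega-M$. Explicitly,
\[
Z_\omega=-(1-\varepsilon)\begin{pmatrix}s\,\omega\omega^T&\sqrt{s(1-s)}\,\omega\\ \sqrt{s(1-s)}\,\omega^T&0\end{pmatrix},\qquad\|Z_\omega\|^2=(1-\varepsilon)^2(2s-s^2).
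\]
Let $f_\omega(X)=F(X-M)$, where $F$ is given by Lemma \ref{Lemm:hide} for $Z=Z_\omega$, $\mu=1$ and $L=\kappa$. Then $X^*=X_\omega$, so $\sigma_1(X^*)=\sigma=1$, $T=x/\kappa$, and $\dist(\tilde U^0,U_r^*)=2\sin(\varphi/2)\le y/\sqrt\kappa$.

As $\kappa\to\infty$, we have $\kappa t\to x+y^2$ and $\kappa^2\|Z_\omega\|^2/K\to8y^2$. The condition $y>y^*(x)$ implies $(x+y^2)^2>8y^2$. So there is $c_1\in(0,1)$ with $\|Z_\omega\|^2/K\le(1-c_1)t^2$ for large $\kappa$. Call a matrix $X$ \emph{blind} if $X=M$ or
\[
|\ip{X-M}{Z_\omega}|<\tfrac15c_1t\,\|X-M\| .
\]
If $\mathrm{rank}(X)\le r$, then $\|X-M\|\ge t$ by the Eckart--Young theorem. Since $\nu/(2L)\ge1/5$, every blind $X$ of rank at most $r$ has $X-M$ in the interior of $\Omega$. Near such an $X$, the function $f_\omega$ coincides with $f_0(X):=\frac{\kappa+1}4\|X-M\|^2$, which does not depend on $\omega$.

For fixed $A$ with $\|A\|=1$, the function $\omega\mapsto\ip A{Z_\omega}$ is $4\sqrt s$-Lipschitz. Its mean is at most $s/\sqrt r\le c_1t/10$ in absolute value. On the sphere of $\mathbb R^r$, a $1$-Lipschitz function deviates from its mean by at least $a$ with probability at most $2e^{-c'ra^2}$, for an absolute constant $c'$ \cite[Theorem 5.1.4]{Ver}. Since $t^2/s\ge s$ and $s$ is of order $1/\kappa$, any fixed $X$ is blind with probability at least $1-2e^{-cr/\kappa}$.

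Fix the algorithm's randomness and run it on $f_0$. With probability at least $1-2(N+1)e^{-cr/\kappa}$, all its queries and its output $X$ are blind. In that case the run on $f_\omega$ is identical, and
\[
\|X-X_\omega\|^2\ge\|Z_\omega\|^2-t^2\ge11/\kappa
\]
for large $\kappa$, because $2y^2>2(1+\sqrt2)^2>11$. Strong convexity and Lemma \ref{Lemm:basic}(a) give $f_\omega(X)-\hat f\ge11/(2\kappa)-1/(2\kappa)=5/\kappa$. Averaging over the algorithm's randomness yields one $\omega$ for which the claimed bound holds. $\Box$

\subsection*{F. Two Useful Lemmas}

\begin{Lemm}\label{Lemm:basic}
Let Assumption \ref{As} hold, and put $z=\sigma_r(\hat X)$.
\begin{enumerate}
\item[(a)] We have $\hat f\le f(X_r^*)\le f^*+LT^2/2$, and every $M\succeq0$ satisfies
\[
f(M)-f^*\ge\max\Big\{\frac\mu2\|M-X^*\|^2,\ \frac{\gamma(M)^2}{2L}\Big\}.
\]
In particular, $\|\hat X-X^*\|\le\sqrt\kappa\,T$ and $\gamma(\hat X)\le LT$.
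\item[(b)] We have $\nabla f(\hat X)\hat X=0$. The negative part $S_-\succeq0$ of $\nabla f(\hat X)$ satisfies $\|S_-\|_2\le Lz$ and $\|S_-\|\le\gamma(\hat X)$.
\item[(c)] If $T\le\sigma/\kappa$, then $z\ge\sigma/2$. In general,
\[
z\ge\frac{\sigma^2-KT^2}{2\sigma+(\kappa+1)\sqrt{r\kappa}\,T}.
\]
\end{enumerate}
\end{Lemm}

\textbf{Proof.} \textbf{(a)} The upper bound follows from smoothness and $\ip{S^*}{X_r^*-X^*}=0$. The lower bounds follow from $\ip{S^*}{M-X^*}\ge0$, strong convexity, and the inequality $f(M)\ge f^*+\ip{S^*}{M-X^*}+\gamma(M)^2/(2L)$ of \cite[Theorem 2.1.5]{Nes}.

\textbf{(b)} The first claim is stationarity for \eqref{Eq:ncvx}. Next, $\hat X$ minimizes over $Z\in\M$ the upper bound $f(\hat X)+\ip{\nabla f(\hat X)}{Z-\hat X}+\frac L2\|Z-\hat X\|^2$ of $f(Z)$. So it is a nearest point of $\M$ to $\hat X-\nabla f(\hat X)/L$, and the eigenvalues of this matrix on $\ker\hat X$ are at most $z$. Finally, $\|S_-\|$ is the distance from $\nabla f(\hat X)$ to the positive semidefinite cone, which contains $S^*$.

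\textbf{(c)} The Hoffman--Wielandt inequality gives
\begin{equation}\label{Eq:F1}
(\sigma-z)^2+T^2\le\|\hat X-X^*\|^2 .
\end{equation}
With (a), this yields $z\ge\sigma-\sqrt{\kappa-1}\,T$, and the first claim follows from $\sqrt{\kappa-1}\le\kappa/2$.

For the second claim, let $Q$ project onto $\ker\hat X$. The matrix $QX_r^*Q$ has rank at most $r$, and its norm is at most $\|QX^*Q\|\le\|\hat X-X^*\|\le\sqrt\kappa\,T$. So its trace is at most $\sqrt{r\kappa}\,T$. By (b),
\[
\ip{\nabla f(\hat X)-S^*}{\hat X-X^*}\le\ip{S_-}{X^*-X_r^*}+\ip{S_-}{X_r^*}\le\gamma(\hat X)T+Lz\sqrt{r\kappa}\,T .
\]
Insert this into \eqref{Eq:coer}, and use $(L+\mu)\gamma T-\gamma^2\le(L+\mu)^2T^2/4=\mu L(K+1)T^2$. We obtain
\[
\|\hat X-X^*\|^2\le(K+1)T^2+(\kappa+1)\sqrt{r\kappa}\,Tz .
\]
Together with \eqref{Eq:F1}, this gives $\sigma^2-2\sigma z\le KT^2+(\kappa+1)\sqrt{r\kappa}\,Tz$, which is the claim. $\Box$

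The last lemma is the semidefinite form of the local concavity bound of Barber and Ha \cite{BH}.

\begin{Lemm}\label{Lemm:curv}
If $X,Z\in\M$ and $Q$ projects onto $\ker X$, then $2\sigma_r(X)\ip QZ\le\|X-Z\|^2$.
\end{Lemm}

\textbf{Proof.} The matrix $X$ is a nearest point of $\M$ to $X+\sigma_r(X)Q$. Hence $\|X+\sigma_r(X)Q-Z\|^2\ge\|\sigma_r(X)Q\|^2$. Expanding the left side and using $QX=0$ gives the claim. $\Box$

\begin{thebibliography}{99}\small

\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{FOCS}, 2010.

\bibitem{AS} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. \emph{ICML}, 2022. arXiv:2204.08274.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

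\bibitem{BH} R. F. Barber and W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. \emph{Information and Inference}, 7, 2018.

\bibitem{Beck} A. Beck. \emph{First-Order Methods in Opt
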